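# Adaptive Distribution Sensitive Hashing: Maximum likelihood classification of arbitrary classes at the cost of random ones

Claude

*Autonomous unpublished manuscript*

## Abstract

One of $N$ known classes, each a string of length $S$, is sent through a known discrete memoryless channel. We wish to recover it without evaluating all $N$ likelihoods. Distribution sensitive hashing does this in sublinear time, but its guarantees assume that the classes are random strings with independent coordinates. We remove this assumption for every channel and along the whole time–space trade-off. For an explicit single-letter function $T(R,U)$, we show that any $N\le e^{RS}$ classes can be stored in $e^{(U+\epsilon)S}$ words per class so that a query takes time $e^{(T(R,U)+\epsilon)S}$. For every class, the error probability exceeds that of exact maximum likelihood classification by an exponentially small amount. Conversely, no data-independent hashing scheme beats $T(R,U)$ on the worst random ensemble. In this sense, random classes are the hardest to classify. When $S=c\log N$, near-linear storage gives query time $N^{1-\Omega(1/\log c)}$, and for channels with positive entries this saving has the optimal order.

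## 1 Introduction

Let $x^1,\dots,x^N\in\mathcal A^S$ be the classes, and let a data point $y\in\mathcal B^S$ be generated from one of them according to a known law $W(y\mid x)=\prod_s W(y_s\mid x_s)$. The maximum likelihood (ML) classifier is

$$\hat\jmath(y)=\arg\max_{j}W(y\mid x^j),\tag{1}$$

with ties going to the smallest index.

Gholami Davoodi, Baweja and Mohimani [1] introduced distribution sensitive hashing to avoid the $N$ likelihood evaluations in (1), with peptide identification as the application. Their count of false positives treats each wrong class as a random string with independent coordinates. Actual classes are rarely of this kind: peptides overlap and come in families, and codewords satisfy parity checks. A hash designed for random strings may put most of such a database in one bucket.

For approximate near neighbors in Euclidean and Hamming space, Andoni and Razenshteyn [9] showed that worst-case data can be handled at the cost of random data. Their theorem does not apply to (1). A log-likelihood need not come from a metric. There is also no approximation gap: the two best log-likelihoods can differ by a factor $1+o(1)$ even when ML is almost always right.

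We prove the corresponding theorem for ML classification. With at most $e^{RS}$ classes and storage $e^{US}$ per class, the query exponent is

$$T(R,U)=\sup_{I(A;B\mid Q)\le R}\ \ \min_{I(V;B\mid A,Q)\le U}\ \max\{I(V;A\mid B,Q),\ I(A;B\mid V,Q)\}.\tag{2}$$

The supremum is over a channel input $A$ and a time-sharing variable $Q$, and $B$ is the channel output. The minimum is over a variable $V$ that may depend on $(Q,A,B)$. Thus (2) lets an adversary choose a random ensemble, and then takes the best hash for that ensemble. Our main result is that no structure in the classes can force a larger exponent.

The proof has three ingredients.

1. We hash one coordinate at a time, using the posterior distribution of that coordinate given the hash so far. Along each path of the resulting tree, arbitrary classes behave like some random ensemble.
2. That ensemble may carry too little information to make the buckets small. A counting argument shows that false positives are nevertheless few on the queries that ML classifies correctly.
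3. The best hash depends on the whole ensemble, which in turn depends on the hash. We smooth the posterior so that this dependence is continuous, and resolve the circularity with Sperner's lemma.

Section 2 gives the definitions and states the two theorems. In Section 3 we suppose that good hashing strategies are supplied, and turn them into a data structure. Section 4 constructs the strategies, and Section 5 proves the lower bound. Section 6 estimates the exponent.

### 1.1 Related work

Random classes are well understood. Besides TreeDSH [1] and its successor ForestDSH [2], Dubiner [3] developed an information theory of bucketing for product distributions. Willems [4] and Farhadzadeh, Willems and Voloshynovskiy [5] studied search–memory trade-offs for random identification systems. Filters for exponentially many random points are analyzed in [6, 7, 8]. Our lower bound belongs to this line of work and uses its methods. The new result is the upper bound for arbitrary classes.

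For worst-case data, the closest results are the data-dependent structures of [9, 10] and the set similarity structure of [11]. All require a constant gap between near and far points. Without a gap, in dimension $c\log N$, sublinear time per query is known for problems such as orthogonal range searching [12] and batched Hamming nearest neighbors [13]. Those algorithms allow worst-case queries, and their saving in the exponent is polynomially small in $c$. Our queries come from the channel, and the saving has order $1/\log c$.

In coding theory, Evseev [14] and Dumer [15] obtained near-ML decoders with reduced exponents for linear codes on symmetric channels. Our second ingredient is related to their comparison with ML decision regions. For arbitrary codes, Ly, Soljanin and Schleppy [16] accelerate exact ML decoding, but the time remains at least linear in $N$.

We borrow several tools. The three information quantities in (2) form the region of tension of Prabhakaran and Prabhakaran [17]. Trees of filters appear in [10], and the rejection sampling argument follows [18]. Pruning by likelihood ratios goes back to sequential decoding [19] and is central to [1]. The smoothing is the Moreau envelope [20], and Sperner's lemma is used as in proofs that market equilibria exist [21].

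**Notation:** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mathrm{KL}$ is relative entropy. Vector inequalities are coordinatewise. The norm $\|\cdot\|$ is Euclidean, also for matrices. The alphabets and $W$ are fixed while $S\to\infty$, and constants never depend on the classes. Real arithmetic, $\exp$, $\log$ and sampling a uniform real take unit time.

## 2 Definitions

**Definition 1 (Cost vector).** Let $\pi$ be a distribution on $\mathcal A$ and let $K(v\mid a,b)$ be a kernel with finitely many outputs. For $(A,B,V)\sim\pi(a)W(b\mid a)K(v\mid a,b)$, put $I(\pi)=I(A;B)$ and

$$z(\pi,K)=\big(I(V;A\mid B),\ I(A;B\mid V),\ I(V;B\mid A)\big).\tag{3}$$

The three entries will measure buckets probed, false positives and storage. We use two standard facts.

- **(F1)** A kernel that picks $i$ with probability $\lambda_i$, and outputs $i$ together with a sample of $K_i$, has cost $\sum_i\lambda_i z(\pi,K_i)$.
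- **(F2)** For every $\pi$ and $K$ there is a $K'$ with at most $|\mathcal A||\mathcal B|+2$ outputs and $z(\pi,K')\le z(\pi,K)$ [17, eq. (3)].

**Definition 2 (Ensembles).** An ensemble $\mathcal E$ is a finite list of pairs $(\lambda_i,\pi_i)$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. A random class from $\mathcal E$ has independent coordinates. Of these, $\lfloor\lambda_iS\rfloor$ have law $\pi_i$, and the rest equal a fixed letter.

Put $I(\mathcal E)=\sum_i\lambda_iI(\pi_i)$. Let $T(\mathcal E,U)$ be the least $T$ for which some kernels satisfy

$$\sum_i\lambda_i\,z(\pi_i,K_i)\le(T,T,U).\tag{4}$$

Finally, $T(R,U)=\sup\{T(\mathcal E,U): I(\mathcal E)\le R\}$. This is (2).

By (F2), the set of pairs $(T,U)$ for which (4) is solvable is closed. Constant kernels show that $T(\mathcal E,U)\le I(\mathcal E)$.

**Theorem 1.** Fix $W$, $R>0$, $U\ge0$ and $\epsilon>0$. There is $\gamma>0$ such that the following holds for all large $S$. Given any classes $x^1,\dots,x^N\in\mathcal A^S$ with $N\le e^{RS}$, a randomized algorithm builds, in time $e^{(2R+U+\epsilon)S}$, a data structure with

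$$\text{size }\ Ne^{(U+\epsilon)S}\qquad\text{and query time }\ e^{(T(R,U)+\epsilon)S}.$$

For every $j$, if $Y\sim W(\cdot\mid x^j)$, then

$$\Pr[\text{answer}\ne j]\le\Pr[\hat\jmath(Y)\ne j]+e^{-\gamma S},\tag{5}$$

where the probability is over $Y$ and the construction.

**Definition 3 (Bucketing scheme).** A bucketing scheme is a finite family of pairs $\mathcal X_\ell\subset\mathcal A^S$, $\mathcal Y_\ell\subset\mathcal B^S$. It may be random and may depend on the ensemble, but it is independent of the sampled classes and the query. Bucket $\ell$ holds the classes in $\mathcal X_\ell$, and $y$ probes it if $y\in\mathcal Y_\ell$. The *storage* is the total size of the buckets. The *work* of $y$ is the number of buckets it probes plus their total size.

This is the list-of-points model of [10]. It contains TreeDSH, ForestDSH, MinHash and Dubiner's bucketing codes.

**Theorem 2.** Let $0\le T'<T(R,U)$. There are an ensemble $\mathcal E$, a number $U'>U$ and sizes $N\le e^{RS}$ with the following property. Draw $N$ independent classes from $\mathcal E$, and generate $Y$ from a uniformly chosen one. Then ML errs with probability $o(1)$. However, no bucketing schemes achieve all of the following with probability $1-o(1)$: storage at most $Ne^{U'S}$, work at most $e^{T'S}$, and the true class in a probed bucket.

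**Remark 1.** As in [10], the upper bound is data-dependent, while the lower bound concerns data-independent schemes on random instances. We prove no lower bound for general data structures. Because of the factor $e^{\epsilon S}$, Theorem 1 is informative when $S=c\log N$ for an arbitrary constant $c$. Corollary 2 shows that, for channels with positive entries, the saving in the exponent vanishes as $c\to\infty$.

## 3 ML classification by adaptive hashing

In Sections 3 and 4, write $T=T(R,U)$ and $z^*=(T,T,U)$, and let $\epsilon>0$ be small. Bounds with $O(\epsilon)$ have absolute constants, and $\epsilon$ is rescaled at the end.

**Definition 4 (Regular kernels).** Fix constants $\rho,\kappa>0$ and a finite alphabet $\mathcal V$ that contains a marked copy $a^\star$ of each $a\in\mathcal A$. A kernel into $\mathcal V$ is *regular* if all its entries are at least $\kappa$ and

$$K(a_0^\star\mid a,b)=\frac\rho2\Big(\mathbf 1[a_0=a]+\frac1{|\mathcal A|}\Big)\qquad\text{for all }a_0,a,b.$$

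Put $\Lambda=\log(1/\kappa)$.

The marked letters allow us to estimate functions of $a$ from $v$. Given $\varphi:\mathcal A\to\mathbb R$, set $\tilde\varphi(a^\star)=\big(2\varphi(a)-|\mathcal A|^{-1}\sum_{a'}\varphi(a')\big)/\rho$, and set $\tilde\varphi=0$ on unmarked letters. Then every regular kernel satisfies

$$\sum_vK(v\mid a,b)\,\tilde\varphi(v)=\varphi(a),\qquad\|\tilde\varphi\|_\infty\le3\|\varphi\|_\infty/\rho.\tag{6}$$

**Definition 5 (Strategies and runs).** A *strategy* consists of an ordering $s_1,\dots,s_S$ of the coordinates and, for each $t$, a regular kernel $K_t$ determined by $v_{<t}\in\mathcal V^{t-1}$. In a *run*, $J$ is uniform on $[N]$, $X=x^J$ and $Y\sim W(\cdot\mid X)$. With $A_t=X_{s_t}$ and $B_t=Y_{s_t}$, we draw $V_t\sim K_t(\cdot\mid A_t,B_t)$ for $t=1,\dots,S$.

Let $\pi_t$ be the law of $A_t$ given $V_{<t}$. The run is *$\epsilon$-cheap* if there is an $m\le S$ such that

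$$\frac1S\sum_{t\le m}z(\pi_t,K_t)\le z^*+(\epsilon,\epsilon,\epsilon),\qquad\text{and either }\ m=S\ \text{ or }\ \frac1S\sum_{t\le m}I(\pi_t)\ge R-\epsilon.\tag{7}$$

Since the channel is memoryless, the law of $(A_t,B_t,V_t)$ given $V_{<t}$ is $P_t(a,b,v)=\pi_t(a)W(b\mid a)K_t(v\mid a,b)$. We use $P_t$ also for its marginals and conditionals. We define $P_t(v\mid a)=\sum_bW(b\mid a)K_t(v\mid a,b)$ for every $a$, and $P_t(v\mid b)=P_t(v)$ if $P_t(b)=0$. Computing $\Pr[V_{\le m}=v]$ in two ways gives

$$\frac1N\sum_j\prod_{t\le m}P_t(v_t\mid x^j_{s_t})=\prod_{t\le m}P_t(v_t).\tag{8}$$

**Lemma 1.** Suppose we are given a constant number of strategies whose kernels are computable in time $N\,\mathrm{poly}(S)$. Suppose their runs can be coupled, with common $(J,Y)$, so that with probability at least $1-\beta$ one of them is $\epsilon$-cheap. Then in time $N^2e^{(U+O(\epsilon))S}$ one can build a data structure of size $Ne^{(U+O(\epsilon))S}$ that returns a list $\mathcal L(y)\subset[N]$ in time $e^{(T+O(\epsilon))S}$. For every function $\psi$ on $\mathcal B^S$,

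$$\Pr[\psi(Y)=J\ \text{and}\ J\notin\mathcal L(Y)]\le2\beta+e^{-\Omega(S)}.\tag{9}$$

### 3.1 The hashing algorithm

Fix a strategy, and let $P_t^\circ(b\mid v)=(1-\epsilon)P_t(b\mid v)+\epsilon/|\mathcal B|$. Define the scores

$$f_t=\log\frac{K_t(v\mid a,b)}{P_t(v)},\quad g_t=\log\frac{P_t(v\mid a)}{P_t(v)},\quad h_t=\log\frac{P_t(v\mid b)}{P_t(v)},\quad r_t=\log\frac{W(b\mid a)}{P_t^\circ(b\mid v)},$$

with $r_t=0$ when $W(b\mid a)=0$. All four are bounded by constants. For strings $x,y,v$, we evaluate them at $(x_{s_t},y_{s_t},v_t)$. Note that $g_t$ does not involve $y$, and $h_t$ does not involve $x$.

Let $k=\lceil\Lambda/\epsilon\rceil$. For each $m\le S$, fix a division of $[m]$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_k$ of length at most $\lceil S/k\rceil$, some possibly empty.

A *profile* consists of $m$ and integers $F_i,G_i,H_i$ $(i\le k)$, $D$ and $E$, all of absolute value at most $S^2$. It must satisfy

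$$\max(0,G_i,H_i)\le F_i\le3\epsilon S,\qquad\sum_i(F_i-G_i)\le(U+7\epsilon)S,\qquad\sum_i(F_i-H_i)\le(T+7\epsilon)S.\tag{10}$$

Each profile is designated *short* or *full*, and must satisfy the corresponding condition:

$$\text{short:}\qquad RS+\sum_i(F_i-G_i-H_i)\le(T+7\epsilon)S;\tag{11}$$

$$\text{full:}\qquad m=S\quad\text{and}\quad D-E+\sum_i(F_i-G_i)\le(T+7\epsilon)S.\tag{12}$$

There are $\mathrm{poly}(S)$ profiles.

**Algorithm 1** Building and searching one tree

> **Inputs:** The classes, a strategy, a profile and a query $y$.
>
> **Outputs:** A list of classes.
>
> **Step 1:** The root has the empty label and holds all classes. A node of depth $i-1<k$ gets $M_i=\lceil e^{F_i}\rceil$ children. Each child independently extends its parent's label by drawing $v_t\sim P_t(v)$ successively for $t\in\mathcal I_i$, and stores these tables $P_t$.
>
> **Step 2:** A child inherits a class $x$ from its parent if $\sum_{t\in\mathcal I_i}g_t\ge G_i$. A child holding no class is deleted before it is expanded.
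>
> **Step 3:** The query starts at the root. From a node of depth $i-1$ it enters every child with $\sum_{t\in\mathcal I_i}h_t\ge H_i$.
>
> **Step 4:** At each leaf entered (depth $k$), report all classes held there. For a full profile, do so only if $\prod_tP_t^\circ(y_{s_t}\mid v_t)\ge e^E$.

Steps 1 and 2 are preprocessing.

### 3.2 Proof of Lemma 1

We first need a law of large numbers. It is not automatic, because the letters $A_t$ are dependent and $V_{<t}$ does not determine the earlier ones.

**Lemma 2.** Let $\varphi_t(a,b,v)$ be uniformly bounded functions determined by $V_{<t}$, and let $\bar\varphi_t$ be their means under $P_t$. Fix $\delta>0$. With probability $1-e^{-\Omega(S)}$, every interval $\mathcal I$ satisfies
$$\Big|\sum_{t\in\mathcal I}\big(\varphi_t(A_t,B_t,V_t)-\bar\varphi_t\big)\Big|\le\delta S.$$

*Proof.* Put $\varphi'_t(a)=\sum_{b,v}W(b\mid a)K_t(v\mid a,b)\varphi_t(a,b,v)$, and let $\tilde\varphi_t$ be its estimator from (6). Given $(J,B_{<t},V_{<t})$, both $\varphi_t(A_t,B_t,V_t)$ and $\tilde\varphi_t(V_t)$ have mean $\varphi_t'(A_t)$. Given $V_{<t}$ alone, $\tilde\varphi_t(V_t)$ has mean $\bar\varphi_t$. So $\varphi_t-\tilde\varphi_t$ and $\tilde\varphi_t-\bar\varphi_t$ are bounded martingale differences, each for its own filtration. Apply Azuma's inequality to both, and take a union bound over intervals. ∎

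Say that $(x,y,v)$ *fits* a profile if, for each $i$,

$$\sum_{t\in\mathcal I_i}f_t\le F_i,\qquad\sum_{t\in\mathcal I_i}g_t\ge G_i,\qquad\sum_{t\in\mathcal I_i}h_t\ge H_i.\tag{13}$$

For a full profile we also require $W(y\mid x)\le e^D$ and the test of Step 4.

*Cheap runs fit a profile.* Write $z(\pi_t,K_t)=(z_{t1},z_{t2},z_{t3})$. The means $\bar f_t,\bar g_t,\bar h_t$ equal $I(V;A,B)$, $I(V;A)$ and $I(V;B)$ under $P_t$. Also $\bar r_t\le H(B\mid V)-H(B\mid A)+2\epsilon$. The chain rule therefore gives

$$\bar f_t-\bar h_t=z_{t1},\quad\bar f_t-\bar g_t=z_{t3},\quad\bar f_t-\bar g_t-\bar h_t=z_{t2}-I(\pi_t),\quad\bar r_t\le z_{t2}-z_{t3}+2\epsilon.\tag{14}$$

Consider a cheap run in which all four scores satisfy Lemma 2 with $\delta=\epsilon/k$. Take $m$ from (7), and put

$$F_i=\Big\lceil\sum_{\mathcal I_i}\bar f_t+\delta S\Big\rceil,\qquad G_i=\Big\lfloor\sum_{\mathcal I_i}\bar g_t-\delta S\Big\rfloor,\qquad H_i=\Big\lfloor\sum_{\mathcal I_i}\bar h_t-\delta S\Big\rfloor.$$

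Then (13) holds. Condition (10) follows from (7), (14) and $\bar f_t\le\Lambda$.

If $m<S$, then (7) and the third identity of (14) give (11), and we take $D=E=0$. If $m=S$, take $D=\lceil\log W(Y\mid X)\rceil$ and $E=\lfloor\sum_t\log P_t^\circ(B_t\mid V_t)\rfloor$. Then $D-E\le\sum_t\bar r_t+\delta S+2$, and (7) and (14) give (12).

*Size and navigation.* Over a random child, $\exp\sum_{\mathcal I_i}g_t$ has mean $1$ for every fixed $x$. So a class passes to at most $M_ie^{-G_i}\le2e^{F_i-G_i}$ children in expectation. By (10), the expected size of the tree is at most $N\,\mathrm{poly}(S)\,e^{(U+7\epsilon)S}$.

The same argument applies to $h_t$ and any fixed $y$. Each entered node has at most $2e^{3\epsilon S}$ children to test. Hence Step 3 takes expected time at most $\mathrm{poly}(S)\,e^{(T+10\epsilon)S}$.

*False positives.* Let $C(y)$ be the expected number of classes reported for $y$, counted with multiplicity. By (8), a leaf holds at most $Ne^{-\sum G_i}$ classes. For a short profile, (11) then gives $C(y)\le2^ke^{(T+7\epsilon)S}$ for every $y$.

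For a full profile we count queries instead. At a given leaf, $\prod_tP_t^\circ(y_{s_t}\mid v_t)$ is a probability distribution on $y$. So at most $e^{-E}$ strings $y$ pass Step 4 there, and

$$\sum_yC(y)\le e^{-E}\cdot N\,2^ke^{\sum(F_i-G_i)}.$$

For each $y$, only one value of $J$ can equal $\psi(y)$. Therefore, by (12),

$$\mathbb E\big[C(Y)\,\mathbf 1\{\psi(Y)=J,\ W(Y\mid X)\le e^D\}\big]\le\frac{e^D}N\sum_yC(y)\le2^ke^{(T+7\epsilon)S}.\tag{15}$$

Call $(J,Y)$ *overloaded* if $\psi(Y)=J$ and, for some strategy and full profile, both $W(Y\mid X)\le e^D$ and $C(Y)>e^{(T+8\epsilon)S}$. By Markov's inequality and a union bound, this has probability $e^{-\Omega(S)}$.

*True positives.* Fix a class $x$ and a query $y$. Let $p$ be the conditional probability that the run fits the profile. We claim that the tree reports $x$ with probability at least $2^{-k}p$.

Consider the tree without deletions, and walk down from the root. At a node of depth $i-1$, examine the children in order. Accept a child with probability $\exp(\sum_{\mathcal I_i}f_t)/M_i$ if its new block satisfies (13), and reject it otherwise. Move to the first accepted child.

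Each child is accepted with probability at most $1/M_i$. It is accepted with a prescribed block satisfying (13) with probability $M_i^{-1}\prod_{\mathcal I_i}K_t(v_t\mid x_{s_t},y_{s_t})$. So the first accepted child carries that block with probability at least

$$\big(1-(1-1/M_i)^{M_i}\big)\prod_{\mathcal I_i}K_t\ \ge\ \tfrac12\prod_{\mathcal I_i}K_t.$$

Multiply over $i$ and sum over fitting labels. The walk reaches a fitting leaf with probability at least $2^{-k}p$. Such a leaf holds $x$ and is reported for $y$, which proves the claim.

*The data structure.* Let $\Pi=\mathrm{poly}(S)$ be the number of strategy–profile pairs. Build $2^{k+2}\Pi S$ independent trees for each pair. Discard a tree as soon as its size exceeds $Ne^{(U+8\epsilon)S}$. A query searches all remaining trees, abandoning each after $e^{(T+11\epsilon)S}$ steps. Generating a child, including its posteriors, takes time $N\,\mathrm{poly}(S)$. This gives the stated resource bounds.

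Some run fits some profile with probability at least $1-\beta-e^{-\Omega(S)}$. By Markov's inequality, outside a set of $(J,Y)$ of probability $2\beta+e^{-\Omega(S)}$, the conditional probability of this event is at least $1/2$. Then some strategy–profile pair has $p\ge1/(2\Pi)$.

Suppose also that $\psi(Y)=J$ and that $(J,Y)$ is not overloaded. If that pair has a full profile, $p>0$ forces $W(Y\mid X)\le e^D$. So in either case it has $C(Y)\le e^{(T+8\epsilon)S}$, and each of its trees is discarded or abandoned with probability $e^{-\Omega(S)}$. Each therefore reports $J$ with probability at least $2^{-k-2}/\Pi$, and all fail with probability at most $e^{-S}$. This proves (9). ∎

## 4 Constructing optimal strategies

**Lemma 3.** For every small $\epsilon>0$ there are constants $\rho,\kappa$ and an alphabet $\mathcal V$ such that the following holds for any classes. There is a constant number of strategies, sharing a uniformly random ordering, with kernels computable in time $N\,\mathrm{poly}(S)$. Their runs can be coupled, with common $(J,Y)$, so that with probability $1-e^{-\Omega(S)}$ one of them is $3\epsilon$-cheap.

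If the posteriors $\pi_t$ were known in advance, Definition 2 would supply the kernels. They are not, since they depend on the earlier kernels and on chance. We instead put prices on the three costs and choose each kernel greedily. We then show that some choice of prices meets all three budgets. The successful prices may depend on the outcome of the runs, which Lemma 1 permits.

### 4.1 The strategies

Let $\Delta$ be the triangle of probability vectors $w\in\mathbb R^3$, and put $\mathrm{opt}_w(\pi)=\min_K\langle w,z(\pi,K)\rangle$. By (F2), this is continuous in $(w,\pi)$.

**Lemma 4.** There are $\rho,\kappa,\mathcal V$ and a Lipschitz map $(w,\nu)\mapsto K_{w,\nu}$ into the regular kernels such that $\langle w,z(\nu,K_{w,\nu})\rangle\le\mathrm{opt}_w(\nu)+\epsilon$ for all $w\in\Delta$ and all distributions $\nu$ on $\mathcal A$.

See Appendix A for the proof.

The true posterior can react sharply to small changes in $w$, so we steer by a smoothed version. For $\theta\in\mathbb R^{S\times\mathcal A}$ and $\eta>0$, define

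$$\Psi(\theta)=\log\frac1N\sum_j\exp\sum_s\theta_s(x^j_s),\qquad\Phi(\theta)=\min_\xi\Big\{\Psi(\xi)+\frac{\|\xi-\theta\|^2}{2\eta}\Big\}.\tag{16}$$

Let $\mu(\theta)$ be $\nabla\Psi$ evaluated at the minimizer. Each row $\mu_s(\theta)$ is a distribution on $\mathcal A$.

**Lemma 5.**

1. $\Psi-\eta S/2\le\Phi\le\Psi$.
2. $\|\mu(\theta)-\mu(\theta')\|\le\|\theta-\theta'\|/\eta$.
3. Adding $d\in\mathbb R^{\mathcal A}$ to row $s$ of $\theta$ increases $\Phi$ by at most $\log\sum_a\mu_s(\theta)(a)\,e^{d(a)}$.

See Appendix B for the proof.

**Algorithm 2** The strategy with prices $w$

> **Inputs:** The classes, the ordering, $w\in\Delta$, and constants $\eta>0$ and $n\in\mathbb N$.
>
> **Outputs:** Kernels $K_1,\dots,K_S$.
>
> Divide $[S]$ into $n$ consecutive phases of length at most $\lceil S/n\rceil$, and set $\theta^1=0$.
>
> **For** $t=1,\dots,S$, with $t_0$ the first step of the phase containing $t$:
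>
> **Step 1:** Set $\nu_t=\mu_{s_t}(\theta^{t_0})$ and $K_t=K_{w,\nu_t}$.
>
> **Step 2:** On seeing $v_t$, obtain $\theta^{t+1}$ from $\theta^t$ by setting row $s_t$ to $a\mapsto\log P_t(v_t\mid a)$.

The objective in (16) is $1/\eta$-strongly convex and $(S+1/\eta)$-smooth. Gradient descent therefore finds $\mu$ to accuracy $1/S$ in time $N\,\mathrm{poly}(S)$. This error adds only $o(1)$ to the averages below, and we suppress it.

We couple the runs for all $w$ as follows. They share the ordering, $J$, $Y$ and independent uniform variables $\omega_t\in[0,1]$. Each $V_t$ is obtained from $\omega_t$ by the inverse distribution function, for a fixed order on $\mathcal V$.

**Lemma 6.** For every $\delta>0$ there are $\eta$, $n$ and $\tau\in(0,\delta]$ with the following property. If $\|w-w'\|\le\tau$, then with probability $1-e^{-\Omega(S)}$,

$$\frac1S\sum_t\|\pi_t-\nu_t\|_1\le\delta\qquad\text{and}\qquad\frac1S\sum_t\|\nu_t-\nu_t'\|_1\le\delta.\tag{17}$$

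Here primes refer to the run with prices $w'$, and $\pi_t$ is conditioned on the ordering.

### 4.2 Proof of Lemma 6

Put $\hat\nu_t=\mu_{s_t}(\theta^t)$ and $\hat P_t(v)=\sum_a\hat\nu_t(a)P_t(v\mid a)$.

*Comparing $\pi_t$ with $\hat\nu_t$.* By (8), $\Psi(\theta^{S+1})=\sum_t\log P_t(V_t)$. Part 3 of Lemma 5 and $\Phi(0)\le0$ give $\Phi(\theta^{S+1})\le\sum_t\log\hat P_t(V_t)$. So by part 1, every run satisfies

$$\sum_t\log\frac{P_t(V_t)}{\hat P_t(V_t)}\le\frac{\eta S}2.\tag{18}$$

The terms are bounded by $\Lambda$. Given the ordering and $V_{<t}$, the $t$-th term has mean $\mathrm{KL}_t=\sum_vP_t(v)\log(P_t(v)/\hat P_t(v))$. By Azuma's inequality, $\sum_t\mathrm{KL}_t\le\eta S$ with probability $1-e^{-\Omega(S)}$. From (6) and Pinsker's inequality,

$$\|\pi_t-\hat\nu_t\|_1\le\frac3\rho\sum_v|P_t(v)-\hat P_t(v)|\le\frac3\rho\sqrt{2\,\mathrm{KL}_t}.$$

The average over $t$ is thus at most $3\sqrt{2\eta}/\rho$. Choose $\eta$ to make this at most $\delta/2$.

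*Comparing $\hat\nu_t$ with $\nu_t$.* The matrices $\theta^t$ and $\theta^{t_0}$ differ in at most $S/n$ rows. By part 2 of Lemma 5,

$$\|\mu(\theta^t)-\mu(\theta^{t_0})\|^2\le\frac{|\mathcal A|\Lambda^2S}{n\eta^2}.$$

Now reveal the ordering one step at a time. Both matrices are determined by $(s_{<t},V_{<t})$. Given these, $s_t$ is uniform among the $S-t+1$ unused coordinates. By Cauchy–Schwarz,

$$\mathbb E\big[\|\hat\nu_t-\nu_t\|_1\ \big|\ s_{<t},V_{<t}\big]\le\frac{|\mathcal A|\Lambda}{\eta\sqrt n}\sqrt{\frac S{S-t+1}}.$$

These bounds sum to at most $2|\mathcal A|\Lambda S/(\eta\sqrt n)$. Choose $n$ to make this at most $\delta S/4$. Azuma's inequality then gives $\sum_t\|\hat\nu_t-\nu_t\|_1\le\delta S/2$ with probability $1-e^{-\Omega(S)}$. This proves the first half of (17).

*Comparing $\nu_t$ with $\nu_t'$.* Let $d_i$ be the value of $\|\theta-\theta'\|^2/S$ at the start of phase $i$, so that $d_1=0$. Part 2 of Lemma 5 and Cauchy–Schwarz give

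$$\frac1S\sum_{t\in\text{phase }i}\|\nu_t-\nu_t'\|\le\sqrt{d_i}/\eta.\tag{19}$$

Condition on the ordering, $J$, $Y$ and the earlier phases. The kernels of phase $i$ are then fixed. By Lemma 4, $\Pr[V_t\ne V_t']=O(\tau+\|\nu_t-\nu_t'\|)$. When $V_t=V_t'$, the two new rows differ by the same order, because all kernel entries are at least $\kappa$. The rows are always bounded. So their expected squared distance is at most $C(\tau+\|\nu_t-\nu'_t\|)$ for a constant $C$.

Distinct steps use independent $\omega_t$. By Hoeffding's inequality, with probability $1-e^{-\Omega(S)}$,

$$d_{i+1}\le d_i+C\big(\tau+\sqrt{d_i}/\eta\big)+\tau.$$

Since $n$ and $\eta$ are already fixed, the resulting bounds on $d_1,\dots,d_n$ tend to zero with $\tau$. For small $\tau$, summing (19) over the phases gives the second half of (17). ∎

### 4.3 Proof of Lemma 3

Let $\chi$ equal $1$ on $[0,R-\epsilon]$, equal $0$ on $[R,\infty)$, and be linear in between. For the run with prices $w$, define

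$$\chi_t=\chi\Big(\frac1S\sum_{t'\le t}I(\pi_{t'})\Big),\qquad\zeta(w)=\frac1S\sum_t\chi_t\,z(\pi_t,K_t).$$

Take a small $\delta$, and take $\eta,n,\tau$ from Lemma 6. Triangulate $\Delta$ with edges of length at most $\tau$. Our strategies are those whose prices are vertices of the triangulation. With probability $1-e^{-\Omega(S)}$, (17) holds for all adjacent vertices. Fix such an outcome. The rest of the argument is deterministic.

A continuous function $\varphi$ on a compact set satisfies $|\varphi(u)-\varphi(u')|\le\sigma+C_\sigma\|u-u'\|$ for every $\sigma>0$. So arguments that are close on average have values that are close on average. We apply this to the three functions

$$I(\pi),\qquad z(\pi,K_{w,\nu}),\qquad\langle w,z(\pi,K_{w,\nu})\rangle-\mathrm{opt}_w(\pi).$$

The last is nonnegative, and is at most $\epsilon$ when $\pi=\nu$. Note also that (17) gives $\frac1S\sum_t\|\pi_t-\pi_t'\|_1\le3\delta$, and that $\chi$ is Lipschitz. None of these functions depends on $\delta$. We may therefore choose $\delta$ so that, for all adjacent vertices $w,w'$,

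$$\|\zeta(w)-\zeta(w')\|_\infty\le\epsilon,\qquad\langle w,\zeta(w)\rangle\le\frac1S\sum_t\chi_t\,\mathrm{opt}_w(\pi_t)+2\epsilon.\tag{20}$$

The pairs $(\chi_t/S,\pi_t)$ form an ensemble. Its information is at most $R$, because $\chi_t=0$ once the accumulated information reaches $RS$. By the definition of $T(R,U)$, some kernels satisfy (4) for this ensemble with right side $z^*$. Hence $\frac1S\sum_t\chi_t\,\mathrm{opt}_w(\pi_t)\le\langle w,z^*\rangle$, and

$$\langle w,\zeta(w)-z^*\rangle\le2\epsilon\qquad\text{at every vertex }w.\tag{21}$$

By (21), each vertex $w$ has an index $i\in\{1,2,3\}$ with $w_i>0$ and $\zeta_i(w)\le z_i^*+2\epsilon$. Label $w$ by such an index. Sperner's lemma states that if each vertex $w$ has a label $i$ with $w_i>0$, then some small triangle carries all three labels. By (20), any vertex $w$ of that triangle satisfies

$$\zeta(w)\le z^*+(3\epsilon,3\epsilon,3\epsilon).$$

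In the run with these prices, let $m$ be the last step with $\sum_{t\le m}I(\pi_t)\le(R-\epsilon)S$. Then $\chi_t=1$ for $t\le m$. Costs are nonnegative, so $\frac1S\sum_{t\le m}z(\pi_t,K_t)\le\zeta(w)$. If $m<S$, then

$$\sum_{t\le m}I(\pi_t)\ge(R-\epsilon)S-\log|\mathcal A|\ge(R-3\epsilon)S.$$

Thus the run is $3\epsilon$-cheap. ∎

### 4.4 Proof of Theorem 1

Apply Lemma 1 to the strategies of Lemma 3, and average (9) over the ordering. This can be done for any subset $\mathcal C$ of the classes, with $\psi$ the ML classifier $\hat\jmath$ of the whole set. For the resulting structure, let

$$\beta_j=\Pr[\hat\jmath(Y)=j\ \text{and}\ j\notin\mathcal L(Y)],\qquad Y\sim W(\cdot\mid x^j).$$

The average of $\beta_j$ over $\mathcal C$ has expectation at most $\beta_0=e^{-\gamma_0S}$, where we may take $0<\gamma_0\le\epsilon$.

Start with $\mathcal C=[N]$ and repeat the following round. Build and keep a structure for $\mathcal C$. Estimate each $\beta_j$ from $\lceil S^2/\beta_0^2\rceil$ simulated queries, computing $\hat\jmath$ by brute force. Remove from $\mathcal C$ the classes whose estimate is at most $5\beta_0$.

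With probability $1-e^{-\Omega(S^2)}$, all estimates in $O(S)$ rounds are accurate to within $\beta_0$. In each round, with probability at least $1/2$, the average of $\beta_j$ is at most $2\beta_0$. In that case at least half the classes have $\beta_j\le4\beta_0$ and are removed. So with probability $1-e^{-\Omega(S)}$, after $O(S)$ rounds every class has $\beta_j\le6\beta_0$ in some structure.

To answer a query, return the most likely class in the union of all lists, breaking ties as in (1). If $\hat\jmath(Y)=j$ and $j$ is in a list, the answer is $j$. This gives (5). Since $T\le R$, the simulations take time $e^{(2R+O(\epsilon))S}$. Rescaling $\epsilon$ completes the proof. ∎

## 5 Lower bound for random classes

We prove Theorem 2. Choose $\mathcal E$ with $I(\mathcal E)\le R$ and $T(\mathcal E,U)>T'$. Then $I(\mathcal E)>0$. By closedness, $T(\mathcal E,U')>T'$ for some $U'>U$. Put $N=\lfloor\exp(I(\mathcal E)S-S^{2/3})\rfloor$.

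Let $X$ be the true class. The variable $\log(W(Y\mid X)/\Pr(Y))$ has mean $I(X;Y)=I(\mathcal E)S+O(1)$ and variance $O(S)$. So it exceeds $\log N+\sqrt S$ with probability $1-o(1)$. By Markov's inequality, the probability that some wrong class exceeds this threshold is at most $e^{-\sqrt S}$. Hence ML errs with probability $o(1)$.

Suppose schemes with the three properties exist, and fix their randomness so that they still succeed with probability $1-o(1)$. Put $n_\ell=N\Pr[X\in\mathcal X_\ell]$. Let $\mathcal G$ be the event, determined by $(X,Y)$, that:

1. $X\in\mathcal X_\ell$ and $Y\in\mathcal Y_\ell$ for some $\ell$;
2. $X$ lies in at most $Se^{U'S}$ of the sets $\mathcal X_\ell$;
3. $\sum_{\ell:Y\in\mathcal Y_\ell}(1+n_\ell)\le2S^2e^{T'S}$.

We claim $\Pr[\mathcal G]=1-o(1)$. Item 1 is assumed, and item 2 follows from the storage bound by Markov's inequality. For item 3, condition on a $Y$ that probes at most $e^{T'S}$ buckets. The wrong classes are independent of $Y$. By Chernoff and union bounds, with probability $1-o(1)$ every probed bucket with $n_\ell\ge S^2$ holds at least $n_\ell/2$ classes. The work bound then gives item 3.

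On $\mathcal G$, let $L$ be the first index in item 1. Otherwise let $L=\perp$, and put $n_\perp=1$. Items 2 and 3 give

$$H(L\mid X)\le U'S+o(S),\qquad H(L\mid Y)\le T'S+o(S).\tag{22}$$

By Jensen's inequality and item 3,

$$H(L\mid Y)+\mathbb E\log n_L=\mathbb E\log\frac{n_L}{\Pr(L\mid Y)}\le T'S+o(S).$$

Given $L=\ell\ne\perp$, the class $X$ lies in a set of prior probability $n_\ell/N$. So $I(L;X)\ge\Pr[\mathcal G]\log N-\mathbb E\log n_L$. Since $I(L;X\mid Y)\le H(L\mid Y)$, we obtain

$$I(X;Y\mid L)=I(X;Y)+I(L;X\mid Y)-I(L;X)\le T'S+o(S).\tag{23}$$

As in [17], put $V_s=(L,X_{<s},Y_{<s})$. The pairs $(X_s,Y_s)$ are independent, so the chain rule gives

$$\sum_s\big(I(V_s;X_s\mid Y_s),\ I(X_s;Y_s\mid V_s),\ I(V_s;Y_s\mid X_s)\big)\le\big(I(L;X\mid Y),\ I(X;Y\mid L),\ I(L;Y\mid X)\big).$$

Use (F1) to merge the coordinates with a common law $\pi_i$. By (22) and (23), there are kernels with $\sum_i\lambda_iz(\pi_i,K_i)\le(T',T',U')+o(1)$. Closedness gives $T(\mathcal E,U')\le T'$, a contradiction. ∎

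## 6 Complexity of adaptive hashing

Let $q=|\mathcal A|\ge2$. For an ensemble, write $I=I(\mathcal E)$ and $H=\sum_i\lambda_iH(\pi_i)$, and assume $I>0$. Let $V=A$ with probability $I/H$, and let $V$ be a blank otherwise. By (F1), the total cost is $\frac IH(H-I,0,0)+(1-\frac IH)(0,I,0)$. Therefore

$$T(\mathcal E,0)\le I\,(1-I/H).\tag{24}$$

Since $H\le\log q$, Theorem 1 gives the following.

**Corollary 1.** On every channel, any $N=q^{rS}$ classes can be stored in space $N^{1+\epsilon}$ and classified as in (5). The query time is $N^{1-r+\epsilon}$ if $r\le1/2$, and $q^{(1/4+\epsilon)S}$ otherwise.

Dumer [15] obtained the complexity $q^{r(1-r)S}$ on symmetric channels for cyclic codes and almost all linear codes, without storing the code explicitly. Corollary 1 needs neither linearity nor symmetry. At low rates the saving is much larger than it indicates.

**Corollary 2.** Suppose the rows $W_a=W(\cdot\mid a)$ are distinct, which can be arranged by merging letters. As $R\to0$,

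$$T(R,0)\le R\Big(1-\frac{\Omega(1)}{\log(1/R)}\Big).\tag{25}$$

Suppose also that $\operatorname{supp}W_{a'}\subset\operatorname{supp}W_a$ for some $a'\ne a$. Then for every fixed $\sigma\ge0$,

$$T(R,\sigma R)\ge R\Big(1-\frac{O(1)}{\log(1/R)}\Big).\tag{26}$$

*Proof.* Put $d(\pi)=1-\max_a\pi(a)$. By Pinsker's inequality,

$$I(\pi)\ge\frac18\sum_{a,a'}\pi(a)\pi(a')\|W_a-W_{a'}\|_1^2=\Omega(d(\pi)).\tag{27}$$

By Fano's inequality, $H(\pi)\le d\log(eq/d)$ with $d=d(\pi)$. This function is concave and increasing, and it vanishes at $0$. So every ensemble with small $I$ has $H=O(I\log(1/I))$. Substituting in (24) gives a bound that is increasing in $I$ near zero, and (25) follows.

For (26), let $A=a'$ with probability $p$ and $A=a$ otherwise, with $p$ small and $I(A;B)=R$. Put $D_0=\mathrm{KL}(W_{a'}\|W_a)<\infty$. Then $R\le pD_0$, and $R=\Theta(p)$ by (27).

Consider an optimal kernel, whose cost is at most $(R,R,\sigma R)$. The chain rule gives $I(V;A)\le2R$ and $I(V;B)\le(2+\sigma)R$. In particular, $\mathrm{KL}(P_{V\mid a'}\|P_V)\le2R/p=O(1)$.

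Let $u(v)\in[0,1]$ be the total variation distance between $P_{B\mid v}$ and $P_B$. By Pinsker's inequality, $\mathbb Eu(V)=O(\sqrt p)$. With $\lambda=\frac12\log(1/p)$, the variational formula for relative entropy gives

$$\lambda\,\mathbb E[u(V)\mid A=a']\le\mathrm{KL}(P_{V\mid a'}\|P_V)+\log\big(1+e^\lambda\,\mathbb Eu(V)\big)=O(1).$$

Thus $\bar P=\mathbb E[P_{B\mid V}\mid A=a']$ is within $O(1/\lambda)$ of $W_a$. By the support condition, $\mathrm{KL}(W_{a'}\|\cdot)$ is Lipschitz near $W_a$. Keeping only the terms with $A=a'$ and using convexity of relative entropy,

$$I(A;B\mid V)\ge p\,\mathrm{KL}(W_{a'}\|\bar P)\ge p\big(D_0-O(1/\lambda)\big)\ge R\big(1-O(1/\lambda)\big).\qquad∎$$

**Example 1.** The binary symmetric channel and the mass spectrometry channel of [1] have positive entries, so both parts of Corollary 2 apply. In dimension $S=c\log N$, near-linear storage gives query exponent $1-\Theta(1/\log c)$ for every set of classes. No bucketing scheme with a fixed polynomial storage bound improves the order of this saving on the ensemble used for (26).

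**Example 2.** For the erasure channel with erasure probability $\alpha$, we have $I=(1-\alpha)H$, so (24) gives $T(\mathcal E,0)\le\alpha I$. Conversely, suppose $I(V;B\mid A)=0$. Then $I(V;A\mid B)=\alpha I(V;A)$ and $I(A;B\mid V)=(1-\alpha)H(A\mid V)$. Their average with weights $1-\alpha$ and $\alpha$ is $\alpha I(A;B)$. Hence $T(R,0)=\alpha R$ for $R\le(1-\alpha)\log q$, and every set of $N=e^{RS}$ classes can be searched in time $N^{\alpha+\epsilon}$ with near-linear storage.

## 7 Conclusion

For every discrete memoryless channel, arbitrary classes can be classified with essentially the ML error probability, at the optimal hashing cost of the hardest random ensemble. This holds at every rate and every storage exponent, and the cost is given by (2). The hashes use the posterior distributions of the actual classes in place of an assumed product distribution.

The result is asymptotic. Its constants are large, and preprocessing costs about $N$ times the size of the data structure. It would be useful to remove this factor, to treat channels with memory, and to extend Theorem 2 to data-dependent structures.

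## A Proof of Lemma 4

The functions $z$ and $\mathrm{opt}$ are continuous. So each pair $(w,\nu)$ has a neighborhood on which one kernel, with strictly positive entries, is within $\epsilon/2$ of optimal. By compactness, finitely many such neighborhoods cover all pairs. Call their kernels $K^1,\dots,K^M$, and take a Lipschitz partition of unity $\lambda_i(w,\nu)$ subordinate to the cover.

Define $K_{w,\nu}$ as follows. With probability $\rho$, output a marked letter as in Definition 4. With probability $(1-2\rho)\lambda_i(w,\nu)+\rho/M$, output $i$ together with a sample of $K^i$.

This family is Lipschitz, and its entries have a positive lower bound $\kappa$. Every entry of every cost vector is at most $\log(|\mathcal A||\mathcal B|)$. By (F1), the excess over $\mathrm{opt}_w(\nu)$ is at most $\epsilon/2+2\rho\log(|\mathcal A||\mathcal B|)$, which is at most $\epsilon$ for small $\rho$. ∎

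## B Proof of Lemma 5

The function $\Psi$ is convex. Row $s$ of $\nabla\Psi(\xi)$ is the law of $x_s^j$ when $j$ has weight proportional to $\exp\sum_{s'}\xi_{s'}(x^j_{s'})$. In particular, $\|\nabla\Psi\|\le\sqrt S$.

For part 1, taking $\xi=\theta$ gives $\Phi\le\Psi$. If $\|\xi-\theta\|=u$, the objective in (16) is at least $\Psi(\theta)-u\sqrt S+u^2/(2\eta)\ge\Psi(\theta)-\eta S/2$.

For part 2, the minimizer $\xi$ satisfies $\theta=\xi+\eta\mu(\theta)$. By convexity, $\langle\xi-\xi',\mu(\theta)-\mu(\theta')\rangle\ge0$. Hence
$$\langle\theta-\theta',\mu(\theta)-\mu(\theta')\rangle\ge\eta\|\mu(\theta)-\mu(\theta')\|^2,$$
and Cauchy–Schwarz gives the claim.

For part 3, add $d$ to row $s$ of both $\theta$ and its minimizer $\xi$. The quadratic term in (16) is unchanged, and $\Psi(\xi)$ increases by exactly $\log\sum_a\mu_s(\theta)(a)e^{d(a)}$. ∎
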